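# The Number of Regular Summary Statistics Needed for Efficient Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an internal and an external study that share a $d$-dimensional parameter but differ in design. The external study reports regular estimates of $q$ smooth functionals, fixed in advance, to help estimate a $p$-dimensional target. The efficiency bound of Hu, Wang, Li and Miao shows that $q=d$ statistics can be as good as the external individual data. We determine how far $q$ can be lowered. For a scalar target, the least $q$ that loses nothing near a generic parameter value is the Pfaff number of a differential form. It is at most $\lceil d/2\rceil$, with equality in logistic regression with generic designs. For vector targets in analytic models, $\lceil pd/(p+1)\rceil$ statistics suffice near almost every parameter value, and this count cannot be improved in general. Shorter summaries can be costly. In a missing-data model with $K$ strata, $o(K)$ statistics with bounded condition number and curvature do no better in the worst case than inverse variance weighting, whose variance can exceed the individual-data bound by any factor. Without these bounds, $p+1$ statistics can come arbitrarily close to the individual-data bound on any compact set. With $p$ statistics this is impossible unless an integrability condition holds.

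*Keywords:* Data fusion; Efficiency bound; Meta-analysis; Pfaffian system; Summary statistics.

## 1 Introduction

An investigator who holds the individual data of one study can often obtain a few numbers from a second study, but not its records. Qin (2000), Chatterjee et al. (2016) and Zhang et al. (2020) developed estimators that use such numbers. Hu et al. (2022) found the efficiency bound for a given summary. Their Theorem 3 shows that an efficient estimate of everything the two studies share is as useful as the external records. When both studies sample one population, however, they share a great deal. One then wants to know how far the bound can be improved by choosing the summary well, and how long the summary has to be.

Earlier work settles the two ends of this question. Lin and Zeng (2010) showed that the $p$ estimates of the target suffice when the nuisance parameters are study-specific, and that they can lose efficiency when the nuisance parameters are shared. Reporting all $d$ shared parameters loses nothing (Liu et al., 2015; Hu et al., 2022). Deng et al. (2024) and Huang et al. (2026) assess the benefit of particular summaries, and Blocker and Meng (2013) study how far distributed data can be compressed while preserving sufficiency. Abelson (1980) and Luo and Tsitsiklis (1994) count the smooth messages needed to compute a function of two inputs exactly, which is a stronger demand than first-order efficiency. To our knowledge, the number of statistics needed for efficiency under shared nuisance parameters has not been determined.

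At any single parameter value, $p$ linear statistics are enough. The difficulty is that their coefficients change with the parameter, while the reported functional is fixed in advance. The optimal coefficients define a differential form, and the obstacle to a short summary is that this form need not be integrable.

In this paper we work with fixed functionals and regular asymptotically linear (RAL) estimators, as Hu et al. (2022) do. The summary may be tailored to the target and to both designs. We obtain three results.

First, we prove a sharp worst-case lower bound in a missing-data model with $K$ strata. It applies to all summaries with $o(K)$ components and bounded condition number and curvature, and inverse variance weighting attains it. In contrast, $K$ statistics lose nothing.

Second, we count the statistics needed to lose nothing on a neighborhood of a generic parameter value. For a scalar target we find the count in every smooth model, together with the exact leading-order loss from using fewer. For vector targets the largest count over analytic models is $\lceil pd/(p+1)\rceil$.

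Third, if the summary may oscillate rapidly and an arbitrarily small loss is tolerated, the count on any compact set falls to $p+1$. It does not fall to $p$ unless the form is integrable.

The geometric tools are classical. They are Pfaff's normal form, the integration method and dimension count of Cartan (1901), and the corrugations of Nash (1954) and Gromov (1986). Economists have used exterior calculus to study aggregate demand (Chiappori and Ekeland, 1999) and the size of message spaces (Hurwicz and Reiter, 2006). The averaging step in our first result follows the concentration idea of Gromov and Milman (1983).

Section 2 reviews the efficiency bound for a given summary. Sections 3, 4 and 5 present the three results, and Section 6 discusses their limits. All proofs are in the Supplementary Material.

**Notation.** A dot denotes a Jacobian, two dots a second derivative, $|\cdot|$ the Euclidean norm, and $A^+$ the Moore–Penrose inverse. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. We regard a $p\times d$ matrix function $\omega$ as an $\mathbb R^p$-valued one-form, with $\omega(v)=\omega v$ and $\mathrm d\omega(u,v)=(\partial_u\omega)v-(\partial_v\omega)u$.

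## 2 The Efficiency Bound for a Given Summary

The internal data $Z_1,\dots,Z_n$ are i.i.d. from $P_{0,\theta}$. The external data are an independent i.i.d. sample of size $m$ from $P_{1,\theta}$. The parameter ranges over an open set $\Theta\subset\mathbb R^d$, and the target is $\tau(\theta)\in\mathbb R^p$.

**Assumption 1.** Both models are differentiable in quadratic mean, have smooth positive definite information matrices $I_0(\theta)$ and $I_1(\theta)$, and admit efficient estimators $\hat\theta_0$ and $\hat\theta_1$. The map $\tau$ is smooth, $\dot\tau$ has rank $p$, and $m/n\to\rho\in(0,\infty)$.

**Assumption 2.** The external study reports a RAL estimator $\tilde\beta$ of a fixed $C^1$ functional $\beta:\Theta\to\mathbb R^q$.

These assumptions hold throughout. We call $\beta$ a *summary with $q$ components*. It may depend on $\tau$, $\rho$ and both models. Following Hu et al. (2022), a *data-fused RAL estimator* is a regular estimator with an expansion
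$$
\tau+\frac1n\sum_{i=1}^n\psi(Z_i)+\xi(\tilde\beta-\beta)+o_P(n^{-1/2}).
$$
Here $\psi$ is centered and square integrable, $\xi$ is a $p\times q$ matrix, and both may depend on $\theta$. We allow singular covariance matrices.

Put $G=I_0^{-1}+(\rho I_1)^{-1}$. For an efficient $\tilde\beta$, the bound in Theorem 2 of Hu et al. (2022) is
$$
B_\beta=\dot\tau I_0^{-1}\dot\tau^{\rm T}-\dot\tau I_0^{-1}\dot\beta^{\rm T}(\dot\beta G\dot\beta^{\rm T})^{+}\dot\beta I_0^{-1}\dot\tau^{\rm T}. \tag{1}
$$
The bound with both sets of individual data is $B_*=\dot\tau(I_0+\rho I_1)^{-1}\dot\tau^{\rm T}$. We call $L_\beta=\operatorname{tr}(B_\beta-B_*)$ the *loss* of $\beta$, and say that $\beta$ is *lossless* where $L_\beta=0$. Define the *fusion form*
$$
\omega=\dot\tau\,(I_0+\rho I_1)^{-1}\rho I_1 . \tag{2}
$$
This is the weight that the pooled estimator of $\tau$ puts on $\hat\theta_1$. It has rank $p$. The following proposition recasts the bound of Hu et al. (2022) in terms of $\omega$.

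**Proposition 1.** *Every data-fused RAL estimator has asymptotic variance at least $B_\beta$, and*
$$
B_\beta=B_*+\min_\xi\,(\omega-\xi\dot\beta)G(\omega-\xi\dot\beta)^{\rm T}, \tag{3}
$$
*where the minimum is in the positive semidefinite order. For any continuous $\xi(\theta)$, the estimator $\tau(\hat\theta_0)+\xi(\hat\theta_0)\{\beta(\hat\theta_1)-\beta(\hat\theta_0)\}$ is RAL with asymptotic variance $B_*+(\omega-\xi\dot\beta)G(\omega-\xi\dot\beta)^{\rm T}$.*

Thus $\beta$ is lossless exactly where $\ker\dot\beta\subset\ker\omega$. Write $\|v\|^2=v^{\rm T}G^{-1}v$ for a direction $v$ and $\|a\|_*^2=aGa^{\rm T}$ for a row vector $a$. When $p=1$,
$$
L_\beta^{1/2}=\min_\xi\|\omega-\xi\dot\beta\|_*=\max\{\omega(v):\dot\beta v=0,\ \|v\|\le1\}. \tag{4}
$$

**Example 1.** A covariate $X$ takes the values $1,\dots,K$ with probabilities $f_k>0$. A binary outcome $Y$ has risk $\mu_k\in(0,1)$ in stratum $k$. Study $s\in\{0,1\}$ observes $(X,D,DY)$, where $D$ is independent of $(X,Y)$ and Bernoulli with known mean $\pi_s\in(0,1]$. Assume $\pi_0\ne\pi_1$. The target is $\tau=E(Y)$, and $\theta=(f,\mu)$ has dimension $d=2K-1$. The same model describes the treated arms of two trials with different allocation ratios.

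Put
$$
w_1=\frac{\rho}{1+\rho},\quad w_2=\frac{\rho\pi_1}{\pi_0+\rho\pi_1},\quad g_1=1+\frac1\rho,\quad g_2=\frac1{\pi_0}+\frac1{\rho\pi_1},
$$
and note that $w_1\neq w_2$. The information matrices are block diagonal in $(f,\mu)$, with the second block proportional to $\pi_s$. Hence, for $v=(\delta f,\delta\mu)$,
$$
\omega(v)=w_1\sum_k\mu_k\,\delta f_k+w_2\sum_k f_k\,\delta\mu_k,\qquad
\|v\|^2=\frac1{g_1}\sum_k\frac{\delta f_k^2}{f_k}+\frac1{g_2}\sum_k\frac{f_k\,\delta\mu_k^2}{\mu_k(1-\mu_k)}. \tag{5}
$$
Let $V_1=\operatorname{var}(\mu_X)$ and $V_2=E\{\mu_X(1-\mu_X)\}$. The choice $\beta=\tau$ gives inverse variance weighting of the two efficient single-study estimators. Its loss is the minimum over $\xi$ of $(w_1-\xi)^2g_1V_1+(w_2-\xi)^2g_2V_2$. Therefore
$$
B_*=\frac{V_1}{1+\rho}+\frac{V_2}{\pi_0+\rho\pi_1},\qquad
B_\tau-B_*=\frac{(w_2-w_1)^2}{(g_1V_1)^{-1}+(g_2V_2)^{-1}}. \tag{6}
$$

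## 3 A Lower Bound for Short Smooth Summaries

### 3.1 The Class of Summaries

We stay with Example 1 and ask whether some other short summary can remove the loss in (6). Fix a beta distribution $\nu$ and numbers $c,\varepsilon>0$. Let
$$
\Theta_K=\{\theta:\ c\le Kf_k\le 1/c,\ \ c\le\mu_k\le1-c\ \text{ for all }k\}.
$$
Let $\mathcal N_K\subset\Theta_K$ be the subset on which the law of $\mu_X$ is within Wasserstein-1 distance $\varepsilon$ of $\nu$.

**Condition 1.** The summary $\beta$ is $C^2$ in $(f,\mu)$, and the following hold for a number $\Lambda\ge1$.

(a) The eigenvalues of $\dot\beta G\dot\beta^{\rm T}$ are at most $\Lambda^2$ on $\Theta_K$ and at least $1$ on $\mathcal N_K$.

(b) On $\Theta_K$, $|\ddot\beta(v,v)|\le\Lambda$ whenever $K|\delta f_k|\le1$ and $|\delta\mu_k|\le1$ for all $k$.

The matrix in (a) is the one that the efficient fused estimator inverts. Rescaling $\beta$ does not change $B_\beta$, so (a) limits the conditioning of the summary and (b) limits its curvature.

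For example, take finitely many functionals $K^{-1}\sum_kF_j(k/K,Kf_k,\mu_k)$ with smooth $F_j$. These include covariate and outcome moments, and also nonlinear quantities such as the variance of the risk $\mu_X$. If the matrix in (a) stays uniformly nonsingular on $\mathcal N_K$, they satisfy Condition 1 after rescaling, with $\Lambda$ independent of $K$.

### 3.2 The Lower Bound

**Theorem 1.** *In Example 1, let $\nu$ be any beta distribution and let $\varepsilon>0$. There are $c,C>0$, depending only on $(\nu,\varepsilon,\pi_0,\pi_1,\rho)$, with the following property. If a summary $\beta$ with $q$ components satisfies Condition 1 and $K\ge Cq\Lambda^4$, then*
$$
B_\beta(\theta)\ge B_\tau(\theta)-\varepsilon\quad\text{for some }\theta\in\mathcal N_K .
$$

The bound is sharp, because $\beta=\tau$ attains $B_\tau$ everywhere. Beta distributions realize every feasible triple $(\tau,V_1,V_2)$ with $V_1,V_2>0$. So, for bounded $\Lambda$, no summary with $o(K)$ components can guarantee a fixed improvement over inverse variance weighting near any such triple.

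The resulting loss can be large. Take $\pi_1=1$, $\pi_0=\rho^2$ with $\rho<1$, and $V_2=\rho V_1$. Then (6) gives
$$
B_\tau/B_*=\frac{(1+\rho)^2}{4\rho},
$$
which equals $3.025$ at $\rho=0.1$ and is unbounded as $\rho\to0$.

The proof places the strata at random positions on a closed curve in the plane of stratum size and risk, and moves them all along the curve together. A short smooth summary barely changes under this motion. The fusion form stays away from zero, because it measures the area enclosed by the curve.

**Remark 1.** Theorem 1 extends to the nonparametric model with $X\in[0,1]$ and unrestricted density and regression function. Step functions on $K$ equal intervals form a copy of Example 1. An estimator that is RAL in the large model is RAL in this submodel, and (6) holds in both. The conclusion therefore applies to every finite list of functionals whose restrictions satisfy Condition 1 with one $\Lambda$ for all large $K$.

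## 4 Lossless Summaries

### 4.1 A Scalar Target

We return to general models and first take $p=1$. At each $\theta$, restrict the skew form $\mathrm d\omega$ to the hyperplane $\ker\omega$, equipped with the norm $\|\cdot\|$. Its nonzero singular values come in equal pairs. List one from each pair as $\sigma_1\ge\sigma_2\ge\cdots$, and continue the list with zeros.

**Definition 1.** The *Pfaff number* is $r(\theta)=1+\#\{j:\sigma_j(\theta)>0\}$.

Equivalently, $r$ is the least integer with $\omega\wedge(\mathrm d\omega)^r=0$. It can be computed from the target, the two information matrices and their derivatives. We always have $r\le\lceil d/2\rceil$. Since $r$ is lower semicontinuous and takes finitely many values, it is locally constant on a dense open set.

**Theorem 2.** *Let $p=1$.*

*(i) A $C^2$ summary with $q$ components has $L_\beta(\theta)>0$ at almost every $\theta$ with $r(\theta)>q$.*

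*(ii) If $r$ is constant near $\theta_0$, some smooth summary with $r$ components is lossless on a neighborhood of $\theta_0$.*

*(iii) For every $\theta_0$ and $1\le q\le d$,*
$$
\min_\beta\ \lim_{t\downarrow0}\ t^{-2}\sup_{\|\theta-\theta_0\|\le t}L_\beta(\theta)=\frac{\sigma_q^2(\theta_0)}4 .
$$
*The norm is evaluated at $\theta_0$, and the minimum is over $C^2$ summaries with $q$ components and $\operatorname{rank}\dot\beta(\theta_0)=q$. It is attained by one quadratic and $q-1$ linear functionals.*

The neighborhood in (ii) does not shrink with the sample size. Part (iii) gives the best short summary when a good prior guess $\theta_0$ is available.

**Example 2** (Continuation of Example 1). By (5),
$$
\omega=w_2\,\mathrm d\tau+(w_1-w_2)\sum_{k<K}(\mu_k-\mu_K)\,\mathrm df_k .
$$
The functions $\tau$, $f_k$ and $\mu_k-\mu_K$, for $k<K$, form a coordinate system. Hence $\omega\wedge(\mathrm d\omega)^{K-1}\neq0$, and $r=K$ everywhere. The summary $(\tau,f_1,\dots,f_{K-1})$ is lossless on all of $\Theta$. Every $C^2$ summary with fewer components has positive loss almost everywhere, whatever its curvature.

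In a Gaussian linear model with known variances and designs, a linear target has constant $\omega$, so one statistic suffices. Logistic regression behaves differently.

**Proposition 2.** *Let $d\ge2$ and $\operatorname{pr}(Y=1\mid X)=\operatorname{expit}(X^{\rm T}\theta)$ in both studies, where $X\in\mathbb R^d$ has first entry $1$. Let $\tau$ be a nonzero linear function of $\theta$. Suppose each study has a known covariate distribution with $N\ge1+\binom{d+1}2+\binom{d+2}3$ atoms. For almost every choice of the atoms and their probabilities, $r(\theta)=\lceil d/2\rceil$ at almost every $\theta$.*

With an intercept and twenty covariates, for instance, lossless fusion for a single coefficient generically takes eleven statistics.

### 4.2 A Vector Target

Let
$$
q_*=\left\lceil\frac{pd}{p+1}\right\rceil .
$$

**Theorem 3.** *Suppose $I_0$, $I_1$ and $\tau$ are real analytic.*

*(i) Almost every $\theta_0$ has a neighborhood on which some smooth summary with $q_*$ components is lossless.*

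*(ii) There are polynomials $F_1,\dots,F_N$, depending only on $p$ and $d$, with the following property. Append to each external observation independent normal measurements with means $\lambda_j^{1/2}F_j(\theta)$ and unit variances. For almost every $\lambda\in(0,\infty)^N$, every smooth summary with fewer than $q_*$ components has positive loss almost everywhere in the resulting model.*

Since $\lambda$ may be arbitrarily small, every analytic model has small perturbations that need exactly $q_*$ statistics. In these models one target requires about half as many statistics as there are parameters, two targets require two thirds, and three require three quarters.

## 5 Nearly Lossless Summaries

The counts change if we tolerate a small loss and place no bound on the derivatives of the summary.

**Theorem 4.** *Let $\mathcal K\subset\Theta$ be compact.*

*(i) For every $\varepsilon>0$, some smooth summary with $p+1$ components has $\sup_{\mathcal K}L_\beta\le\varepsilon$. The estimator in Proposition 1 achieves this accuracy with a smooth $\xi$. The last component of $\beta$ can be taken to be*
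$$
\theta_d+\sum_{j<d}\frac{A_j}{N_j}\sin(N_j\theta_j)
$$
*for suitable constants $A_j$ and $N_j$.*

*(ii) Suppose that at some interior point of $\mathcal K$ the form $\mathrm d\omega$ does not vanish on $\ker\omega$. Then there is $c_0>0$ such that every $C^1$ summary with at most $p$ components has $\sup_{\mathcal K}L_\beta\ge c_0$.*

The hypothesis of (ii) is the failure of the Frobenius integrability condition. For $p=1$ it says that $r\ge2$ at some interior point.

Consider Example 1 with $K\ge2$, on a compact set with nonempty interior. One statistic cannot approach the individual-data bound uniformly. Two statistics can approach it, and $K$ are needed to reach it. Theorem 4 also shows that Theorem 1 would be false without a restriction such as Condition 1.

## 6 Discussion

The lower bounds concern estimates of functionals fixed in advance. If the internal study can first send $\hat\theta_0$, then the $p$ numbers $\omega(\hat\theta_0)\hat\theta_1$ are lossless. Functionals selected from the external data are also outside our results. A reported covariance matrix may serve as a weight, as in Hu et al. (2022). If its entries are used as estimates of further functionals, they count toward $q$.

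The constructions in Theorems 2 and 3 are local and require knowledge of both designs. The construction in Theorem 4 oscillates rapidly, so its normal approximation may need very large samples, and we do not propose it for practice. Theorem 1 shows that a summary with a fixed number of components needs $\Lambda$ of order at least $K^{1/4}$ to guarantee an improvement in Example 1. We have not determined the exact order.

# Supplementary Material

## S1 Proofs of Theorems

We use Proposition 1, which is proved in Section S2, and two lemmas.

For a probability density $a$ and a function $b$ with values in $(0,1)$, put
$$
\alpha=(w_2-w_1)\int ab',\qquad
e^2=\frac1{g_1}\int\frac{a'^2}{a}+\frac1{g_2}\int\frac{ab'^2}{b(1-b)} .
$$
Let $L(\nu)>0$ be the value of $B_\tau-B_*$ in (6) when $\mu_X\sim\nu$.

**Lemma 1.** *For every beta distribution $\nu$ and $\delta>0$, there are smooth functions $a>0$ and $b\in(0,1)$ on $\mathbb R/\mathbb Z$ such that $\int a=1$, $e>0$ and $\alpha^2/e^2\ge L(\nu)-\delta$, and the law of $b$ under the density $a$ is within Wasserstein-1 distance $\delta$ of $\nu$.*

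*Proof.* Let $\nu$ have parameters $\kappa t$ and $\kappa(1-t)$, so that $V_2=\kappa V_1$. First work on $\mathbb R$. Take $b(u)=\operatorname{expit}(u)$ and $a\propto b^{\kappa t}(1-b)^{\kappa(1-t)}$. Then $b$ has law $\nu$ under $a$. Moreover $b'=b(1-b)$ and $a'/a=\kappa(t-b)$, so
$$
\int ab'=\int\frac{ab'^2}{b(1-b)}=V_2,\qquad \int\frac{a'^2}{a}=\kappa^2V_1=\frac{V_2^2}{V_1}.
$$
This gives $\alpha^2/e^2=L(\nu)$.

It remains to close the curve. Let $0\le\chi\le1$ be smooth, supported in $(-1,1)$ and equal to $1$ near $0$. Replace $a(u)$ by $\chi^2(u/T)a(u)$, and read $\int a'^2/a$ as $4\int\{(a^{1/2})'\}^2$. As $T\to\infty$, dominated convergence shows that the total mass, the three integrals and the law of $b$ converge to their original values.

Fix a large $T$. Extend the truncated $a$ by zero to a circle of length $4T$. Extend $b$ from $[-T,T]$ smoothly to this circle, with values in $(0,1)$. Add a small positive constant to $a$. All the quantities above converge as this constant decreases to zero, the integral of $a'^2/a$ by monotone convergence. Finally normalize $a$ and rescale the circle to length one. The rescaling leaves $\alpha^2/e^2$ unchanged. ∎

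**Proof of Theorem 1.** Choose $\delta<\varepsilon/3$ so small that $L_\tau(\theta)\le L(\nu)+\varepsilon/3$ whenever the law of $\mu_X$ is within $2\delta$ of $\nu$. Take $a$ and $b$ from Lemma 1. The constants $C_j$ below depend only on $a,b,\pi_0,\pi_1,\rho$.

*Step 1: a random parameter and direction.* Let $U_1,\dots,U_K$ be independent and uniform on $\mathbb R/\mathbb Z$. Define $\theta(U)$ by
$$
f_k=\frac{a(U_k)}{\sum_la(U_l)},\qquad \mu_k=b(U_k).
$$
Choose $c$ so that $\theta(U)\in\Theta_K$ for all $U$ and $K$. The derivative of $\theta(U)$ in a direction $h\in\mathbb R^K$ has entries
$$
\delta f_k=f_k\Big(y_k-\sum_lf_ly_l\Big),\qquad y_k=h_k\frac{a'(U_k)}{a(U_k)},\qquad \delta\mu_k=h_kb'(U_k). \tag{S1}
$$
By (5), $\|\partial_h\theta\|\le C_1|h|K^{-1/2}$.

Let $\mathcal D=\sum_k\partial/\partial U_k$ and $v=\mathcal D\theta$. The first two $\mathcal D$-derivatives of $Kf_k$ and $\mu_k$ are bounded uniformly in $k$, $K$ and $U$. In particular, $\|\mathcal D^2\theta\|\le C_2$.

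Apply the law of large numbers to (5) and (S1), using $\int a'=0$ and $\int a'b=-\int ab'$. As $K\to\infty$,
$$
\omega(v)\to w_1\int a'b+w_2\int ab'=\alpha,\qquad \|v\|\to e \tag{S2}
$$
in probability. Also, with probability tending to one, the law of $\mu_X$ is within $2\delta$ of $\nu$. None of these limits involves $\beta$.

*Step 2: the summary barely changes along $v$.* Put $F(U)=\beta\{\theta(U)\}$. Condition 1(a) gives $|\dot\beta u|\le\Lambda\|u\|$ for every direction $u$. The Jacobian of $F$ therefore has operator norm at most $C_1\Lambda K^{-1/2}$, and its rank is at most $q$. The Poincaré inequality on the torus yields
$$
E|F-EF|^2\le E\sum_k\Big|\frac{\partial F}{\partial U_k}\Big|^2\le \frac{C_1^2\Lambda^2q}{K}.
$$
Condition 1 also gives $|\mathcal D^2F|=|\ddot\beta(v,v)+\dot\beta\,\mathcal D^2\theta|\le C_3\Lambda$. Integrating by parts on the torus,
$$
E|\dot\beta v|^2=E|\mathcal DF|^2=-E\{(F-EF)^{\rm T}\mathcal D^2F\}\le C_4\Lambda^2(q/K)^{1/2}. \tag{S3}
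$$

*Step 3: conclusion.* Let $\eta>0$ and $K\ge Cq\Lambda^4$, with $C$ large. By Step 1, (S3) and Markov's inequality, there is a value of $U$ at which
$$
|\omega(v)-\alpha|\le\eta,\qquad \|v\|\le e+\eta,\qquad |\dot\beta v|\le\eta,
$$
and the law of $\mu_X$ is within $2\delta$ of $\nu$. In particular $\theta=\theta(U)\in\mathcal N_K$.

Let $\xi$ be the minimizer in (4) at $\theta$. Then $\xi\dot\beta$ is an orthogonal projection of $\omega$. The lower bound in Condition 1(a) gives
$$
|\xi|\le\|\xi\dot\beta\|_*\le\|\omega\|_*\le(g_1+g_2)^{1/2}.
$$
Hence
$$
L_\beta(\theta)^{1/2}\,(e+\eta)\ge|\omega(v)-\xi\dot\beta v|\ge|\alpha|-\eta-(g_1+g_2)^{1/2}\eta .
$$
For small enough $\eta$, chosen independently of $\beta$ and $K$, it follows that
$$
L_\beta(\theta)\ge\alpha^2/e^2-\varepsilon/3\ge L(\nu)-2\varepsilon/3\ge L_\tau(\theta)-\varepsilon. \qquad ∎
$$

**Lemma 2.** *Let $k\ge1$ and let $\beta$ be $C^{k+1}$. For almost every $\theta$ with $L_\beta(\theta)=0$, there is a $C^k$ matrix function $\xi$ near $\theta$ such that $\omega-\xi\dot\beta$ and its derivatives up to order $k$ vanish at $\theta$.*

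*Proof.* For $J\subset\{1,\dots,q\}$, let $O_J$ be the open set on which the rows of $\dot\beta$ indexed by $J$ are independent. On $O_J$, let $R_J$ be the residual from the least squares projection of $\omega$ onto these rows. The residual and the coefficients are $C^k$. The zero sets of the $R_J$ cover $\{L_\beta=0\}$.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set, because that set is a hypersurface near any point where the gradient is nonzero. Apply this fact $k$ times to each entry of each $R_J$. ∎

**Proof of Theorem 2.** We repeatedly use the fact that $\mathrm d(\xi\dot\beta)=\sum_j\mathrm d\xi_j\wedge\mathrm d\beta_j$ vanishes on $\ker\dot\beta$.

(i) By Lemma 2 with $k=1$, at almost every lossless point $\mathrm d\omega$ vanishes on $\ker\dot\beta$. This subspace has codimension at most $q-1$ in $\ker\omega$. A skew form that vanishes on a subspace of codimension at most $q-1$ has rank at most $2(q-1)$. Thus $r\le q$ at such a point.

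(ii) Pfaff's theorem (Bryant et al., 1991, Chapter II, Theorem 3.1) states the following. If a smooth one-form satisfies $\omega\wedge(\mathrm d\omega)^{r-1}\ne0$ and $\omega\wedge(\mathrm d\omega)^r=0$ near a point, then in suitable local coordinates it is a nonvanishing multiple of $\mathrm dz+\sum_{j<r}y_j\,\mathrm dx_j$. Take $\beta=(z,x_1,\dots,x_{r-1})$, and extend it from a smaller neighborhood to $\Theta$ with a smooth cutoff.

(iii) Use affine coordinates with $\theta_0=0$ and $G(0)$ equal to the identity. If $L_\beta(0)>0$, the limit is infinite. Otherwise $\mathcal V=\ker\dot\beta(0)$ has codimension $q-1$ in $\ker\omega(0)$. The minimizer $\xi$ in (4) is $C^1$ near $0$, and $R=\omega-\xi\dot\beta$ vanishes at $0$.

Let $A(x,y)=(\partial_xR)(0)\,y$. Then $L_\beta(\theta)=|A(\theta,\cdot)|^2+o(|\theta|^2)$, so the limit in the theorem equals $\|A\|_{\rm op}^2$. For $x,y\in\mathcal V$ we have $A(x,y)-A(y,x)=\mathrm d\omega(x,y)$. Therefore
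$$
2\|A\|_{\rm op}\ge\|\mathrm d\omega|_{\mathcal V}\|_{\rm op}\ge\sigma_q .
$$
The last step is Cauchy interlacing for the Hermitian matrix $\sqrt{-1}\,\mathrm d\omega|_{\ker\omega}$, whose positive eigenvalues are the positive $\sigma_j$.

To attain the bound, choose an orthonormal basis of $\ker\omega(0)$ in which $\mathrm d\omega$ is block diagonal, with $2\times2$ blocks of norms $\sigma_1,\dots,\sigma_{r-1}$ and zeros elsewhere. Delete $q-1$ basis vectors, including one from each of the first $\min(q,r)-1$ blocks. The remaining vectors span a space $\mathcal V$ on which $\mathrm d\omega$ has norm at most $\sigma_q$. Let $\beta_2,\dots,\beta_q$ be the coordinates along the deleted vectors.

Put $A_0(x,y)=(\partial_x\omega)(0)\,y$. Define a symmetric bilinear form $Q$ by
$$
Q(x,y)=\begin{cases}\{A_0(x,y)+A_0(y,x)\}/2,&x,y\in\mathcal V,\\ A_0(x,y),&x\in\mathcal V^\perp,\ y\in\mathcal V,\\ 0,&x,y\in\mathcal V^\perp.\end{cases}
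$$
Let $\beta_1(\theta)=\omega(0)\theta+Q(\theta,\theta)/2$. Then $\ker\dot\beta(0)=\mathcal V$ and $\omega-\dot\beta_1=O(|\theta|)$. For a unit vector $y\in\mathcal V$,
$$
\{\omega(\theta)-\dot\beta_1(\theta)\}y=\tfrac12\,\mathrm d\omega(\Pi\theta,y)+O(|\theta|^2),
$$
where $\Pi$ is the orthogonal projection onto $\mathcal V$. The space $\ker\dot\beta(\theta)$ is within angle $O(|\theta|)$ of $\mathcal V$. Thus (4) gives $L_\beta(\theta)^{1/2}\le\sigma_q|\theta|/2+O(|\theta|^2)$. ∎

**Proof of Theorem 3.** (i) We follow Cartan's argument, carrying parameters along so as to obtain a foliation. We use the Cauchy–Kovalevskaya theorem: an analytic first-order system solved for $\partial_t$, with analytic data at $t=0$, has a unique local analytic solution. Put $\ell=\lfloor d/(p+1)\rfloor=d-q_*$.

*Step 1: regular frames.* Call $(\theta,u_1,\dots,u_j)$ an *integral frame* if the $u_a$ are linearly independent and
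$$
\omega(u_a)=0,\qquad \mathrm d\omega(u_a,u_b)=0\qquad(a,b\le j). \tag{S4}
$$
Its *polar equations* are the $p(j+1)$ linear equations $\omega(u)=0$ and $\mathrm d\omega(u_a,u)=0$, $a\le j$, in the unknown $u$. For $j<\ell$, their solution space has dimension at least $d-p(j+1)\ge j+1$. The frame therefore extends to an integral frame of length $j+1$.

Let $\mathcal M_0=\Theta$. Given $\mathcal M_j$, let $\mathcal R_j\subset\mathcal M_j$ be the set where the rank of the polar equations is locally constant. Let $\mathcal M_{j+1}$ consist of the integral frames that extend a member of $\mathcal R_j$ by one vector.

By induction, $\mathcal M_j$ is an analytic manifold, open in the set of integral frames, and locally defined by some of the equations (S4) with independent differentials. The induction step adjoins a maximal independent set of polar equations, which have independent differentials in the new vector. By analyticity, $\mathcal R_j$ is open and of full measure in $\mathcal M_j$. The projection $\mathcal M_{j+1}\to\mathcal R_j$ is a surjective submersion, so it maps open sets of full measure onto open sets of full measure. Hence almost every $\theta_0$ is the base point of a frame $(\theta_0,v_1,\dots,v_\ell)\in\mathcal M_\ell$. Fix such a frame.

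*Step 2: the foliation.* We construct analytic maps $\Phi_j(x_1,\dots,x_j,y)$ near the origin, with $y\in\mathbb R^{d-\ell}$, such that
$$
\Phi_j(0)=\theta_0,\qquad \partial_{x_a}\Phi_j(0)=v_a,\qquad \omega(\partial_{x_a}\Phi_j)\equiv0\qquad(a\le j).
$$
Let $\Phi_0$ parametrize an affine space through $\theta_0$ complementary to the span of $v_1,\dots,v_\ell$. For any analytic map $\Phi$ and any two of its variables,
$$
\mathrm d\omega(\partial_a\Phi,\partial_b\Phi)=\partial_a\{\omega(\partial_b\Phi)\}-\partial_b\{\omega(\partial_a\Phi)\}. \tag{S5}
$$

Suppose $\Phi_j$ is given and $j<\ell$. At $(\theta_0,v_1,\dots,v_j)$, choose a maximal independent set of polar equations that includes $\omega(u)=0$. These equations have an analytic solution $u=\Psi(\theta,u_1,\dots,u_j)$, defined for all nearby frames whether integral or not, and equal to $v_{j+1}$ at the given frame. On $\mathcal M_j$ the rank is locally constant near that frame, so there $\Psi$ solves all the polar equations. Solve
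$$
\partial_t\Phi=\Psi(\Phi,\partial_{x_1}\Phi,\dots,\partial_{x_j}\Phi),\qquad \Phi|_{t=0}=\Phi_j .
$$
Then $\omega(\partial_t\Phi)=0$. Put $z_a=\omega(\partial_{x_a}\Phi)$. By (S5), $\partial_tz_a=\mathrm d\omega(\Psi,\partial_{x_a}\Phi)$.

The function $\mathrm d\omega(\Psi,u_a)$ vanishes on $\mathcal M_j$. It is therefore locally a combination, with analytic coefficients, of the left sides of (S4). Along $\Phi$ those left sides are $z_b$ and $\partial_{x_b}z_c-\partial_{x_c}z_b$. So $(z_a)$ solves a homogeneous linear analytic system with zero initial data, and it vanishes by uniqueness. Set $\Phi_{j+1}=\Phi$, with $x_{j+1}=t$.

The map $\Phi_\ell$ is a local diffeomorphism. Let $\beta$ be the $y$-component of its inverse, extended to $\Theta$ with a cutoff. It has $q_*$ components. Near $\theta_0$, the space $\ker\dot\beta$ is spanned by the vectors $\partial_{x_a}\Phi_\ell$, which lie in $\ker\omega$.

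(ii) Padding with zeros, we may take $q=q_*-1$, so that $q(p+1)<pd$. A $k$-jet is a Taylor polynomial of degree $k$. For a scalar function it has $n_k=\binom{d+k}d$ coefficients. Since $n_{k+1}/n_k\to1$, we can fix $k\ge1$ with
$$
pq\,n_k+q\,n_{k+1}<pd\,n_k .
$$
Let $\mathcal Z$ be the set of $k$-jets of products $\xi\dot\beta$. It is the image of a polynomial map whose domain has the dimension on the left. The jets of all $p\times d$ matrix functions form a space with the dimension on the right. So some nonzero polynomial $P$ vanishes on $\mathcal Z$. By Lemma 2, it suffices to show that for almost every $\lambda$, the jet of $\omega$ lies outside $\mathcal Z$ at almost every $\theta$.

Fix $\theta$ and compute with $k$-jets at $\theta$. By (2), $\omega=\dot\tau-\dot\tau HI_0$, where $H=(I_0+\rho I_1)^{-1}$. Consider the map
$$
(C,H)\mapsto C(\dot\tau-\dot\tau HI_0),
$$
where $C$ ranges over jets of $p\times p$ matrices and $H$ over jets of symmetric $d\times d$ matrices.

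This map has dense image. To see this, take any $\omega'$ for which $C=\omega'I_0^{-1}\dot\tau^{\rm T}$ is invertible, and put $Y=(\dot\tau-C^{-1}\omega')I_0^{-1}$. Then $Y\dot\tau^{\rm T}$ is symmetric. With $W$ a right inverse of $\dot\tau$, the symmetric matrix
$$
H=WY+Y^{\rm T}W^{\rm T}-W(Y\dot\tau^{\rm T})W^{\rm T}
$$
satisfies $\dot\tau H=Y$. Hence $(C,H)$ maps to $\omega'$.

It follows that, for some $C$, the polynomial $H\mapsto P\{C(\dot\tau-\dot\tau HI_0)\}$ is not identically zero. It vanishes whenever $\dot\tau-\dot\tau HI_0\in\mathcal Z$, because $C\mathcal Z\subset\mathcal Z$. So the jets of $H$ that give $\omega\in\mathcal Z$ form a null set. Inversion is a diffeomorphism on invertible jets, and the corresponding jets of $I_1$ also form a null set.

The appended measurements add $\sum_j\lambda_j\dot F_j^{\rm T}\dot F_j$ to $I_1$. The span of the matrices $\dot F^{\rm T}\dot F$, as $F$ ranges over polynomials of degree at most $k+1$, contains every symmetric matrix of polynomials of degree at most $k$. This follows from polarization and the identity, for symmetric products,
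$$
2h\,\mathrm d\theta_i\,\mathrm d\theta_j=\mathrm d(h\theta_i)\,\mathrm d\theta_j+\mathrm d(h\theta_j)\,\mathrm d\theta_i-\mathrm dh\,\mathrm d(\theta_i\theta_j).
$$
Choose finitely many $F_j$ that give the same span. At each $\theta$, the map from $\lambda\in\mathbb R^N$ to the jet of the new $I_1$ is then affine and onto. So at each $\theta$, the values of $\lambda$ for which the jet of $\omega$ lies in $\mathcal Z$ form a null set. The set $\mathcal Z$ is $\sigma$-compact, hence Borel, and Fubini's theorem completes the proof. ∎

**Proof of Theorem 4.** (i) Write $\omega=\sum_i\omega_i\,\mathrm d\theta_i$, where $\omega_i(\theta)\in\mathbb R^p$, and fix $\delta>0$. For $j=0,\dots,d-1$, we construct smooth maps $b_j,M_j:\Theta\to\mathbb R^p$ and $\gamma_j:\Theta\to\mathbb R$ such that
$$
\sup_{\mathcal K}\Big|\,\omega-\mathrm db_j-M_j\,\mathrm d\gamma_j-\sum_{j<i<d}\omega_i\,\mathrm d\theta_i\Big|\le j\delta. \tag{S6}
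$$
Start with $b_0=0$, $M_0=\omega_d$ and $\gamma_0=\theta_d$. At step $j$, write $s=N_j\theta_j$ and set
$$
\gamma_j=\gamma_{j-1}+\frac{A_j}{N_j}\sin s,\qquad M_j=M_{j-1}+\frac{2\cos s}{A_j}\,\omega_j,
$$
$$
b_j=b_{j-1}-\frac1{N_j}\Big(A_jM_{j-1}\sin s+\frac12\,\omega_j\sin2s\Big).
$$
Since $2\cos^2s-\cos2s=1$, the increment of $\mathrm db+M\,\mathrm d\gamma$ is
$$
\omega_j\,\mathrm d\theta_j+\frac{2\cos s}{A_j}\,\omega_j\,\mathrm d\gamma_{j-1}-\frac1{N_j}\Big(A_j\dot M_{j-1}\sin s+\frac12\,\dot\omega_j\sin2s\Big).
$$
Choose $A_j$ so large that the second term is at most $\delta/2$ on $\mathcal K$. Then choose $N_j$ so large that the third term is too. This proves (S6).

Take $\beta=(b_{d-1},\gamma_{d-1})$ and $\xi=(\mathrm{Id}_p,M_{d-1})$. Then $|\omega-\xi\dot\beta|\le d\delta$ on $\mathcal K$. Since $G$ is bounded on $\mathcal K$, Proposition 1 gives the claim for small $\delta$.

(ii) Put the given point at the origin. Split the coordinates as $\theta=(x,y)$, with $y\in\mathbb R^p$, so that on a box $\{|x|\le a,\ |y|\le a\}\subset\mathcal K$ the kernel of $\omega$ is given by $\mathrm dy=S(x,y)\,\mathrm dx$ for a smooth matrix $S$.

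Suppose $C^1$ summaries $\beta^{(i)}$, padded to $p$ components, satisfy $\sup_{\mathcal K}L_{\beta^{(i)}}\to0$. By (3), the rows of $\omega$ are uniformly close to the row space of $\dot\beta^{(i)}$. For large $i$, the matrix $\partial_y\beta^{(i)}$ is therefore invertible on the box. The kernel of $\dot\beta^{(i)}$ is given by $\mathrm dy=S_i\,\mathrm dx$, and $S_i\to S$ uniformly.

By the implicit function theorem, the level set of $\beta^{(i)}$ through the origin is locally a graph $y=h_i(x)$, with $\dot h_i=S_i(x,h_i)$. For large $i$, this graph extends to the fixed ball $|x|<a/(2+\sup|S|)$. Indeed, on any smaller ball where it is defined, $h_i$ has Lipschitz constant at most $1+\sup|S|$. It thus extends to the closed ball with its graph inside the open box. The implicit function theorem and its uniqueness statement then continue it to a larger ball.

By the Arzelà–Ascoli theorem, a subsequence of $h_i$ converges to a function $h$ with $h(0)=0$ and $\dot h=S(x,h)$. This $h$ is smooth, and $\omega$ vanishes on the tangent spaces of its graph. Hence so does $\mathrm d\omega$. At the origin the tangent space is $\ker\omega$, which contradicts the hypothesis. ∎

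## S2 Proofs of Propositions

**Proof of Proposition 1.** Let $s_0$ and $s_1$ be the two scores, and let $\tilde\eta$ be the influence function of $\tilde\beta$. By Le Cam's third lemma, regularity gives
$$
E(\tilde\eta s_1^{\rm T})=\dot\beta,\qquad E(\psi s_0^{\rm T})=\dot\tau-\xi\dot\beta .
$$
The asymptotic variance is $E(\psi\psi^{\rm T})+\rho^{-1}\xi E(\tilde\eta\tilde\eta^{\rm T})\xi^{\rm T}$. Projection onto the scores shows that it is at least $\Gamma(\xi\dot\beta)$, where
$$
\Gamma(a)=(\dot\tau-a)I_0^{-1}(\dot\tau-a)^{\rm T}+a(\rho I_1)^{-1}a^{\rm T}.
$$
Minimizing $\Gamma(\xi\dot\beta)$ over $\xi$ gives (1). Since $\omega G=\dot\tau I_0^{-1}$ and $\Gamma(\omega)=B_*$, completing the square gives
$$
\Gamma(a)=B_*+(a-\omega)G(a-\omega)^{\rm T}.
$$
This proves (3).

By the delta method, the stated estimator equals
$$
\tau+(\dot\tau-\xi\dot\beta)(\hat\theta_0-\theta)+\xi\dot\beta(\hat\theta_1-\theta)+o_P(n^{-1/2}).
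$$
It is therefore RAL with asymptotic variance $\Gamma(\xi\dot\beta)$. ∎

**Proof of Proposition 2.** The coefficients of $\omega\wedge(\mathrm d\omega)^{\lceil d/2\rceil-1}$ become analytic in $\theta$, the atoms and their probabilities after multiplication by a power of $\det(I_0+\rho I_1)$. They are then polynomial in the probabilities. By analyticity and Fubini's theorem, it suffices to find one configuration at which they do not all vanish. For this purpose we may use signed weights of total mass one.

Let $h=\operatorname{expit}'$. For weights $\lambda_s(x)$, the information matrix and its derivative are
$$
I_s=\sum_x\lambda_s(x)\,h(x^{\rm T}\theta)\,x^{\otimes2},\qquad T_s=\sum_x\lambda_s(x)\,h'(x^{\rm T}\theta)\,x^{\otimes3}.
$$
Fix $\theta_0$ with a nonzero slope, and write $u=\operatorname{expit}(x^{\rm T}\theta_0)$. Then $h=u-u^2$ and $h'=u-3u^2+2u^3$. The function $u$ is transcendental over the rational functions of the covariates. Hence the constant $1$ and the distinct entries of $hx^{\otimes2}$ and $h'x^{\otimes3}$ are linearly independent functions. Choose $N$ atoms on which they remain independent. Signed weights of mass one then produce any symmetric $I_s(\theta_0)$ together with any symmetric $T_s(\theta_0)$.

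At $\theta_0$, take $I_0=\Delta$, a diagonal matrix with distinct entries in $(0,1)$. Take $\rho I_1=\mathrm{Id}-\Delta$ and $T_0=0$. Write $\tau=c^{\rm T}\theta$. The symmetric matrix $S=\rho T_1(c,\cdot,\cdot)$ can be chosen freely because $c\ne0$.

Differentiating $\omega=c^{\rm T}-c^{\rm T}(I_0+\rho I_1)^{-1}I_0$ shows that $\mathrm d\omega$ has matrix $S\Delta-\Delta S$ at $\theta_0$. Every skew matrix has this form, since the entries of $\Delta$ are distinct. The nonzero vector $\omega(\theta_0)=c^{\rm T}(\mathrm{Id}-\Delta)$ does not depend on $S$. We can therefore give $\mathrm d\omega$ the maximal rank $2\lfloor(d-1)/2\rfloor$ on $\ker\omega(\theta_0)$. Then $\omega\wedge(\mathrm d\omega)^{\lceil d/2\rceil-1}\ne0$ at $\theta_0$. ∎
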